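# Sharp Stability Limits for Consensus with Matrix Gains and for Asynchronous Kaczmarz Projection with Private Slack Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Yin and Wang treat inconsistent linear systems by adding slack variables, scaled by a parameter $\lambda$, that agents never transmit. With full local blocks, their method is a consensus iteration with matrix gains. This paper determines how far such gains may deviate from the identity before consensus over switching directed graphs fails. Fix $N\ge3$ agents, assume weights bounded below and no delays, and let every window of $B$ steps be jointly strongly connected. Then the margin has order exactly $B^{-(N-2)}$, whereas direct perturbation gives a margin exponentially small in $B$.

For $N\ge4$, the full-block method reaches agreement under all such patterns if and only if the local Gram matrices commute. Otherwise, for every $\lambda>0$, a periodic pattern makes it diverge for almost every right-hand side, contrary to the convergence theorem stated for it. The longest safe window is then $\Theta(\lambda^{2/(N-2)})$ as $\lambda\to\infty$.

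The main tool is a bound for products of stochastic matrices under operator-valued relative errors. It also lowers the level-$k$ Fourier growth bound for oblivious read-once branching programs of length $t$ and fixed width $w\ge3$ from $O(\log t)^{wk}$ to $O(\log t)^{(w-2)k}$.

## 1. Introduction

Large linear systems are often stored across a network. The rows of $Ax=b$, with $A\in\mathbb R^{m\times n}$, are divided into blocks $(A_i,b_i)$ held by $N$ agents. Each agent keeps an estimate $x_i\in\mathbb R^n$, averages the estimates it hears, and projects the result onto its own equations. For consistent systems, this scheme converges under switching directed graphs and bounded delays [2, 3].

Inconsistent systems are harder. Yin and Wang [1] pass to the consistent system $Ax+\lambda y=b$ and let each agent keep its part of $y$ private, so that messages do not grow. Their Theorem 3 asserts exponential convergence whenever connectivity persists. As Section 2 shows, with full local blocks an agent in this method moves toward its neighbors through a positive definite matrix gain. The assertion therefore depends on a basic question: *how much matrix gain does consensus over switching directed graphs tolerate?*

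With scalar weights, estimates remain in the convex hull of earlier estimates, and convergence is classical [4, 5]. Matrix gains destroy this property. They occur in zero-gradient-sum optimization [6], distributed Dykstra splitting [7] and matrix-weighted consensus [8], where the cited analyses use undirected graphs. Gain margins for fixed directed graphs are studied in [9]. For switching graphs, even scalar averaging need not have a quadratic Lyapunov function [10]. Exact optimization over switching broadcast networks is achieved in [11], using identifiers and $N$ extra numbers per message.

Two questions remain. First, direct perturbation of the scalar theory allows gain errors only of order $\alpha^{(N-1)B}/(NB)$, where $\alpha$ is the smallest weight and $B$ is the connectivity window. We know of no better general bound. Is the true margin exponentially small? Second, which data and communication patterns make the private-slack method stable? The contributions are as follows.

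Firstly, a product of $t$ stochastic $N\times N$ matrices is shown to stay bounded under operator-valued relative errors of order $(\log t)^{-(N-2)}$ that preserve row sums (Theorem 1).

Secondly, for fixed $N\ge3$ and $\alpha$, the gain margin of delay-free consensus is shown to be $\Theta(B^{-(N-2)})$ (Theorem 2).

Thirdly, for $N\ge4$, the full-block private-slack method is shown to be stable for every $B$ exactly when the matrices $A_i^TA_i$ commute. When they do not, the critical window is determined up to constant factors for large $\lambda$ (Theorem 3), and the randomized method can diverge in mean (Corollary 1).

Finally, Theorem 1 improves the Fourier growth bound of Chattopadhyay, Hatami, Reingold and Tal [16] for programs of fixed width (Corollary 2).

The closest earlier work lies in complexity theory. The exponent $N-2$ is that of the coin problem for width-$N$ branching programs, studied by Brody and Verbin [13] and settled by Steinberger [14]. The corresponding first-level Fourier bound is in [15]. We borrow two ideas from this work: reducing width through collisions, and amplifying a small bias recursively. The coin theorem compares two stochastic products, which are automatically bounded. Under operator-valued errors, boundedness itself must be proved. For a single time-invariant chain, relative perturbation bounds go back to O'Cinneide [12].

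Throughout, $\mathbb R^n$ and $\mathbb C^n$ carry the Euclidean norm, and $\operatorname{Row}(A)$ is the row space of $A$. For $x=(x_1,\dots,x_N)$ with entries in a normed space, put
$$\|x\|=\max_i\|x_i\|,\qquad \operatorname{diam}x=\max_{i,j}\|x_i-x_j\|.$$
Operators carry the induced norms. "Stochastic" means row-stochastic.

Section 2 describes the algorithms, Section 3 states the results, and Section 4 gives examples and a consequence. The main proofs are in the Appendix.

## 2. Algorithm

At step $t=0,1,\dots$, agent $i$ hears a set $\mathcal N_i(t)$ containing $i$ and forms
$$\bar x_i(t)=\frac1{|\mathcal N_i(t)|}\sum_{j\in\mathcal N_i(t)}x_j(t).$$
This is the delay-free case of the model in [1]. A step is *silent* if every agent hears only itself.

### 2.1 The Consistent Case

Agent $i$ projects $\bar x_i(t)$ onto some of its equations. Neither averaging nor projection increases the largest distance to a solution, so the iterates are bounded under every pattern. Our negative results do not concern this algorithm.

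### 2.2 The Inconsistent Case

Agent $i$ selects a set $J$ of its rows and applies the update [1, Eq. (8)]:
$$
\begin{aligned}
u&=(A_JA_J^T+\lambda^2I)^{-1}\big(b_J-A_J\bar x_i(t)-\lambda y_J(t)\big),\\
x_i(t+1)&=\bar x_i(t)+A_J^Tu,\qquad y_J(t+1)=y_J(t)+\lambda u .
\end{aligned}\tag{1}
$$
This is the orthogonal projection of $(\bar x_i,y_i)$ onto $\{A_Jx+\lambda y_J=b_J\}$.

In the *full-block method*, $J$ consists of all rows of agent $i$. This is the only choice when each agent holds one row. Put $H_i=A_i^TA_i$. We start from zero and take the state after one silent step as time $0$, so that
$$x_i(0)=(H_i+\lambda^2I)^{-1}A_i^Tb_i. \tag{2}$$
As $b_i$ varies, $x_i(0)$ ranges over $\operatorname{Row}(A_i)$.

After each update, $A_ix_i+\lambda y_i=b_i$. The residual in (1) is therefore $-A_i(\bar x_i-x_i)$, and the method becomes
$$x_i(t+1)=x_i(t)+M_i\big(\bar x_i(t)-x_i(t)\big),\qquad M_i=\lambda^2(H_i+\lambda^2I)^{-1}. \tag{3}$$
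With $h_{\max}=\max_i\|A_i\|^2$, we have $\|M_i-I\|\le h_{\max}/\lambda^2$.

The proof in [1] identifies (1) with an iteration that also averages $y$. The two iterations are different, and the boundedness argument of Section 2.1 does not transfer to (1).

### 2.3 The General Gain Model

Iteration (3) is a special case of
$$x_i(t+1)=x_i(t)+\sum_{j\ne i}w_{ij}(t)M_{ij}(t)\big(x_j(t)-x_i(t)\big),\qquad \|M_{ij}(t)-I\|\le\varepsilon. \tag{4}$$
The gains need not be symmetric and may depend on the states. Thus (4) covers any error of relative size $\varepsilon$ in the measured differences.

## 3. Main Results

### 3.1 Communication Graph

The graph at step $t$ has an edge $(j,i)$ whenever $j\in\mathcal N_i(t)$. A pattern is *$B$-connected* if the union of any $B$ consecutive graphs is strongly connected. Such a pattern satisfies the connectivity event $\mathcal C(B)$ of [1].

**Assumption 1.** The pattern is $B$-connected, and each $W(t)=[w_{ij}(t)]$ is stochastic. For some $\alpha\in(0,\frac12]$, one has $w_{ij}(t)\ge\alpha$ if $j\in\mathcal N_i(t)$, and $w_{ij}(t)=0$ otherwise.

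For (3), one may take $\alpha=1/N$.

### 3.2 Perturbed Stochastic Products

Let $\mathcal X$ be a finite-dimensional complex normed space. An *$\varepsilon$-layer* is a possibly rectangular matrix $\mathbf W=[\mathbf W_{ij}]$ of operators on $\mathcal X$, together with a *nominal* stochastic matrix $W=[w_{ij}]$, such that
$$\sum_j\mathbf W_{ij}=I,\qquad \|\mathbf W_{ij}-w_{ij}I\|\le\varepsilon w_{ij}\quad\text{for all }i,j.$$
For $N\ge3$ and $t\ge1$, define
$$\varepsilon_0(N,t)=\tfrac12\big(400N^2\ln(150Nt)\big)^{-(N-2)}.$$

**Theorem 1.** *Let $N\ge3$, and let $\mathbf W_1,\dots,\mathbf W_k$, $k\le t$, be $N\times N$ $\varepsilon$-layers with $\varepsilon\le\varepsilon_0(N,t)$. Then*
$$\|\mathbf W_1\cdots\mathbf W_k\|\le50,\qquad \|\mathbf W_1\cdots\mathbf W_k-W_1\cdots W_k\|\le\frac{51\,\varepsilon}{\varepsilon_0(N,t)}.$$

The theorem requires neither connectivity nor a lower bound on the weights, and its constants do not depend on $\mathcal X$.

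### 3.3 Convergence Results

**Theorem 2.** *Let $N\ge3$.*

*(a) Under Assumption 1, suppose that*
$$\varepsilon\le\frac{\alpha}{1000}\big(2800N^3B\ln(1/\alpha)\big)^{-(N-2)}. \tag{5}$$
*Put $\nu=(N-1)B$ and $\tau=\nu\lceil2\alpha^{-\nu}\rceil$. Every solution of (4) has a common limit $x_\infty$, and*
$$\|x_i(t)-x_\infty\|\le150\cdot2^{-\lfloor t/\tau\rfloor}\operatorname{diam}x(0).$$

*(b) There is a constant $C_N$ such that, for all large $B$, some solution of (4) in $\mathbb R^2$ diverges exponentially with $\varepsilon\le C_NB^{-(N-2)}$. The gains can be taken constant, and the pattern periodic and satisfying Assumption 1 with $\alpha=\frac12$.*

For the full-block method, call $B$ *safe* if (2)–(3) converges to a common limit for every $b$ and every $B$-connected pattern. Let $B^*(\lambda)$ be the supremum of the safe values, or $0$ if there are none.

**Theorem 3.** *Let $N\ge4$ and consider the full-block method.*

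*(a) If $H_1,\dots,H_N$ commute pairwise, then $B^*(\lambda)=\infty$ for every $\lambda>0$, and convergence is exponential.*

*(b) Otherwise $B^*(\lambda)<\infty$ for every $\lambda>0$. For some $B$, there is a periodic $B$-connected pattern under which $\operatorname{diam}x(t)$ grows exponentially for all $b$ outside a proper linear subspace.*

*(c) In case (b), there are $c,C,\lambda_0>0$, depending only on $A_1,\dots,A_N$, such that*
$$c\,\lambda^{2/(N-2)}\le B^*(\lambda)\le C\,\lambda^{2/(N-2)}\qquad(\lambda\ge\lambda_0).$$
*For these $\lambda$, the pattern in (b) can be chosen with $B\le C\lambda^{2/(N-2)}$.*

With one row per agent, case (b) holds as soon as two rows are neither parallel nor orthogonal. Theorem 3 of [1] therefore fails for generic data of this kind in dimension $n\ge2$. Random row selection does not remove the instability.

**Corollary 1.** *Let $N\ge4$ and $\lambda>0$, and suppose that the $H_i$ do not all commute. Start (1) from zero. Let the blocks be drawn independently over agents and steps, each agent using a fixed distribution that includes each of its rows with positive probability. Then, for some $B$, there is a periodic $B$-connected pattern such that*
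$$\limsup_{t\to\infty}\|\mathbb E\,x(t)\|^{1/t}>1$$
*for all $b$ outside a proper linear subspace.*

## 4. Examples and Consequences

### 4.1 A Four-Agent System

Take $N=4$, $\lambda=1$, $A_1=(1\ \ 0)$ and $A_2=(1\ \ 1)$, with $A_3,A_4$ arbitrary. For $Q_i=I-M_i/2$,
$$Q_1Q_2=\frac1{24}\begin{pmatrix}12&3\\2&8\end{pmatrix}.$$
Let $R=(Q_1Q_2)^8$. The symmetric part of $24^8R$ has determinant $90^8-(70\,840\,000)^2<0$. Hence $T=(I-R)^T(I-R)$ has an eigenvalue above $1$. The Appendix constructs a pattern whose period applies $T$ to $x_1-x_2$, to any prescribed accuracy.

The excess over $1$ is of order $10^{-5}$. The divergence is thus slow and requires a structured pattern, so it does not conflict with the experiments in [1].

### 4.2 Dependence of the Limit on the Pattern

Our convergence statements concern agreement only. If every $W(t)$ is doubly stochastic, (3) conserves $\sum_i(H_i+\lambda^2I)x_i$. Any common limit then equals $(A^TA+N\lambda^2I)^{-1}A^Tb$.

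In general the limit depends on the pattern. Let $n=1$, $A_i=1$ and $b=(1,-1,0,\dots,0)^T$, so that every ridge solution is $0$. Let agent 2 hear agent 1 once, and afterwards let everyone hear everyone. The sum of the estimates becomes positive and is then conserved, so the limit is positive.

### 4.3 Branching Programs

An oblivious read-once branching program of width $w$ and length $t$ computes, after reordering its variables,
$$f(\xi)=e_1^TP_1(\xi_1)\cdots P_t(\xi_t)v,\qquad \xi\in\{\pm1\}^t.$$
Here $v\in\{0,1\}^w$, and the $P_s(\pm1)$ are stochastic matrices with entries in $\{0,1\}$. Write $f=\sum_S\hat f(S)\prod_{s\in S}\xi_s$.

**Corollary 2.** *For $w\ge3$, every such $f$ satisfies $\sum_S\varepsilon_0(w,t)^{|S|}|\hat f(S)|\le50$. In particular,*
$$\sum_{|S|=k}|\hat f(S)|\le50\cdot2^k\big(400w^2\ln(150wt)\big)^{(w-2)k}.$$

*Proof.* Write $P_s(\xi_s)=W_s+\xi_sD_s$. Then $W_s$ is stochastic, $D_s$ has zero row sums, and $|D_s|\le W_s$ entrywise. Let $\mathcal X$ be the space of complex functions on $\{\pm1\}^t$ with norm $\sum_S|\hat g(S)|$. Multiplication by $\xi_s$ is an isometry, so $W_s+\varepsilon_0\xi_sD_s$ is an $\varepsilon_0$-layer. Apply the product of these layers to $v$. The first component is $\sum_S\varepsilon_0^{|S|}\hat f(S)\prod_{s\in S}\xi_s$, and Theorem 1 bounds its norm. ∎

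For fixed $w$, this improves the exponent $wk$ of [16]. The exponent $w-2$ was known for $k=1$ [15].

## 5. Conclusion

For a fixed number $N\ge3$ of agents and weights bounded below, delay-free consensus tolerates matrix gain errors of order exactly $B^{-(N-2)}$. For $N\ge4$, the full-block private-slack method is stable for all windows precisely when the local Gram matrices commute. Otherwise the same exponent governs its critical window for large $\lambda$.

We have not determined the stability criterion for this method when $N=3$, or the behavior of $B^*(\lambda)$ as $\lambda\to0$. The sharp thresholds with delays or with partial blocks also remain open.

## Appendix: Proofs of the Theorems

The upper bound is proved by induction on the number of states. A layer that is not close to a permutation contains, as a convex component, a map that merges two states. Over a window of logarithmic total activity, almost all the weight passes through such a merge. Regrouping the product between merges removes one state and multiplies the error by $O(\log t)$.

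The lower bound uses $N-1$ agents as registers, while the remaining agent maintains connectivity. Each extra register amplifies the anisotropy of the gains by a factor of order $B$.

### A.1 Layers and Collisions

Three facts follow directly from the definition.

- An $\varepsilon$-layer has norm at most $1+\varepsilon$.
- The product of an $\varepsilon$-layer and an $\varepsilon'$-layer is an $\varepsilon''$-layer, where $1+\varepsilon''=(1+\varepsilon)(1+\varepsilon')$. The nominal matrices multiply.
- A map $F$ between index sets is a $0$-layer when identified with the matrix having ones at the positions $(i,F(i))$.

Define the *activity* of a square layer by
$$a(W)=\min_\sigma\max_i\,(1-w_{i\sigma(i)})\in[0,1],$$
where $\sigma$ runs over permutations.

**Lemma 1.** *Let $r\ge3$ and $\varepsilon\le\frac12$. A product of $r\times r$ $\varepsilon$-layers whose activities sum to at most $\mathcal A$ is an $\varepsilon'$-layer with*
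$$1+\varepsilon'=\exp\big(3r(4\mathcal A+1)\varepsilon\big).$$

*Proof.* First suppose that the activities $a_s$ sum to at most $\frac14$. Relabeling the states between layers, we may assume that each minimizing permutation is the identity. The errors in a row sum to zero. Hence, in each layer,
$$\|\mathbf W_{ij}-w_{ij}I\|\le\varepsilon w_{ij}u_{ij},\qquad u_{ij}=1\ \ (i\ne j),\qquad u_{ii}=\frac{1-w_{ii}}{w_{ii}}\le1.$$

Fix $i,j$. For a path $\omega$ from $i$ to $j$ through the layers, let $w(\omega)$ be the product of its nominal entries, and put
$$f(z)=\sum_\omega w(\omega)\prod_{e\in\omega}(1+zu_e).$$
The $(i,j)$ entry of the nominal product is $f(0)$. The corresponding block of the perturbed product differs from $f(0)I$ by at most $f(\varepsilon)-f(0)$. If $f(0)=0$, then $f\equiv0$, so assume $f(0)>0$.

We claim that $f(1)\le2^{r+1}f(0)$. In $f(1)$, a resting step has weight $1$, and a jump has twice its nominal weight. Call a path *simple* if it never returns to a state it has left. Assign a simple path to every path as follows. Rest at $i$ until the last time the given path is at $i$, follow its next jump, and repeat from the new state.

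A path assigned to a simple path $\omega$ makes the jumps of $\omega$, and performs a closed walk during each interval in which $\omega$ rests. The weights in layer $s$ have row sums at most $1+2a_s$. Summing over all these closed walks therefore gives a factor of at most $\prod_s(1+2a_s)\le e^{1/2}$. The path $\omega$ has at most $r-1$ jumps, and its resting steps contribute a factor of at least $\prod_s(1-a_s)\ge\frac34$ to $w(\omega)$. So the paths assigned to $\omega$ contribute at most
$$2^{r-1}\cdot e^{1/2}\cdot\tfrac43\,w(\omega)\le2^{r+1}w(\omega)$$
to $f(1)$. Summing over simple paths proves the claim.

For $u\in[0,1]$ we have $1+\varepsilon u\le(1+u)^{2\varepsilon}$. Since $2\varepsilon\le1$, Jensen's inequality gives
$$\frac{f(\varepsilon)}{f(0)}\le\Big(\frac{f(1)}{f(0)}\Big)^{2\varepsilon}\le2^{2(r+1)\varepsilon}\le e^{2r\varepsilon}.$$

In the general case, cut the sequence greedily into groups. Each group is a possibly empty run of total activity at most $\frac14$, followed by one layer that takes the total above $\frac14$. There are at most $4\mathcal A$ groups and one remaining run. Each contributes a factor of at most $e^{2r\varepsilon}(1+\varepsilon)\le e^{3r\varepsilon}$ to $1+\varepsilon'$. ∎

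**Lemma 2.** *Let $\mathbf W$ be an $r\times r$ $\varepsilon$-layer of activity $a$, with $r\ge2$, and put $\theta=a/(2r)$. Then*
$$\mathbf W=\theta F+(1-\theta)\mathbf W',$$
*where $F$ is a non-injective map and $\mathbf W'$ is a $2\varepsilon$-layer of activity at most $2a$.*

*Proof.* Let $F(i)$ be the position of a largest entry of row $i$, so that $w_{iF(i)}\ge1/r$. If $F$ is a permutation, some row $i$ has $1-w_{iF(i)}\ge a$. Then $w_{ij}\ge a/r$ for some $j\ne F(i)$, and we redefine $F(i)=j$. In either case $F$ is now non-injective, and $w_{iF(i)}\ge2\theta$ for every $i$.

Put $\mathbf W'=(\mathbf W-\theta F)/(1-\theta)$, with nominal matrix $W'=(W-\theta F)/(1-\theta)$. Since $W-\theta F\ge W/2$ entrywise, $\mathbf W'$ is a $2\varepsilon$-layer. Since $W'\le2W$ entrywise, its activity is at most $2a$. ∎

### A.2 Proof of Theorem 1

Put
$$\ell=\ln(150Nt),\qquad\Lambda=2N\ell,\qquad\Gamma=400N^2\ell,\qquad\varepsilon_r=\tfrac12\Gamma^{-(r-2)}\quad(2\le r\le N).$$
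Thus $\varepsilon_N=\varepsilon_0(N,t)$. Since $N\ell>18$,
$$24N(8\Lambda+9)\le\Gamma. \tag{6}$$
Define $\kappa_2=7$ and $\kappa_r=(1+\varepsilon_{r-1})^2e^{1/N}\kappa_{r-1}$. Then
$$\kappa_r\le7\cdot\tfrac94\cdot e\cdot e^{1/(\Gamma-1)}<50.$$
We show by induction on $r$ that every product of at most $t$ $\varepsilon_r$-layers of size $r\times r$ has norm at most $\kappa_r$.

**Two states.** We check that $\|x\|+3\|d\|$, with $d=x_2-x_1$, does not increase under a $\frac12$-layer. This quantity is unchanged by swapping the two components. Swapping the outputs if necessary, we may therefore assume $s=w_{12}+w_{21}\le1$. The outputs are $x_1+\mathbf W_{12}d$ and $x_2-\mathbf W_{21}d$. Hence $\|x\|$ increases by at most $\frac32s\|d\|$. The new difference $(I-\mathbf W_{12}-\mathbf W_{21})d$ has norm at most $(1-\frac s2)\|d\|$. This proves monotonicity, and $\|x\|+3\|d\|\le7\|x\|$ gives $\kappa_2=7$.

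**One window.** Let $r\ge3$. Cut the product greedily into windows of total activity in $[\Lambda,\Lambda+1]$, leaving a remainder of activity below $\Lambda$. For a window $\mathbf P=\mathbf W_1\cdots\mathbf W_k$, apply Lemma 2 to each factor and expand according to the first map $F_s$ that occurs:
$$\mathbf P=\sum_{s=1}^kp_s\,\mathbf W_1'\cdots\mathbf W_{s-1}'F_s\mathbf W_{s+1}\cdots\mathbf W_k+p_\infty\mathbf W_1'\cdots\mathbf W_k'.$$
Here $p_s=\theta_s\prod_{j<s}(1-\theta_j)$, and
$$p_\infty=1-\sum_sp_s=\prod_j(1-\theta_j)\le e^{-\Lambda/(2N)}=\frac1{150Nt}.$$

The range of $F_s$ has at most $r-1$ elements. So $F_s=F_s^-F_s^+$ for $0$-layers of sizes $r\times(r-1)$ and $(r-1)\times r$. Put
$$\mathbf U_s=\mathbf W_1'\cdots\mathbf W_{s-1}'F_s^-,\qquad\mathbf V_s=F_s^+\mathbf W_{s+1}\cdots\mathbf W_k.$$
Apply Lemma 1 with error $2\varepsilon_r$ and total activity $2\Lambda+2$. It shows that $\mathbf U_s$, $\mathbf V_s$, $\mathbf W_1'\cdots\mathbf W_k'$ and the remainder are all $\delta$-layers, where $1+\delta=\exp(6N(8\Lambda+9)\varepsilon_r)$. By (6),
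$$(1+\delta)^2\le e^{\varepsilon_{r-1}/2}\le1+\varepsilon_{r-1}\le\tfrac32. \tag{7}$$

Let $\bar{\mathbf P}=(1-p_\infty)^{-1}\sum_sp_s\mathbf U_s\mathbf V_s$, which is a convex combination. Then $\mathbf P-\bar{\mathbf P}=p_\infty(\mathbf W_1'\cdots\mathbf W_k'-\bar{\mathbf P})$, so
$$\|\mathbf P-\bar{\mathbf P}\|\le3p_\infty\le\frac1{50Nt}. \tag{8}$$

**Regrouping.** A product of the operators $\bar{\mathbf P}$ over consecutive windows is a convex combination of products of the form
$$\mathbf U^{(1)}\big(\mathbf V^{(1)}\mathbf U^{(2)}\big)\cdots\big(\mathbf V^{(g-1)}\mathbf U^{(g)}\big)\mathbf V^{(g)},\qquad g\le t.$$
By (7), each bracket is an $\varepsilon_{r-1}$-layer of size $(r-1)\times(r-1)$. By induction, the norm is at most $\kappa'=(1+\varepsilon_{r-1})\kappa_{r-1}\le50$.

Now write each window as $\bar{\mathbf P}+(\mathbf P-\bar{\mathbf P})$ and expand. By (8), a term with $j$ error factors has norm at most $(\kappa')^{j+1}(50Nt)^{-j}$. The product of all windows thus has norm at most
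$$\kappa'\Big(1+\frac{\kappa'}{50Nt}\Big)^t\le\kappa'e^{1/N}.$$
The remainder contributes a factor of at most $1+\varepsilon_{r-1}$. This gives the bound $\kappa_r$ and proves the first inequality of the theorem.

**The second inequality.** Assume $\varepsilon>0$, and let $\Phi(z)$ be the ordered product of the factors $W_s+z(\mathbf W_s-W_s)$. For complex $|z|\le\varepsilon_N/\varepsilon$, each factor is an $\varepsilon_N$-layer. Hence $\|\Phi(z)-\Phi(0)\|\le51$ on this disc. The maximum principle for the polynomial $(\Phi(z)-\Phi(0))/z$ gives $\|\Phi(1)-\Phi(0)\|\le51\varepsilon/\varepsilon_N$. ∎

### A.3 Proof of Theorem 2(a)

Fix a solution, so that the gains are given matrices, and take $\mathcal X=\mathbb C^n$. A step of (4) has blocks
$$\mathbf W_{ij}=w_{ij}M_{ij}\quad(j\ne i),\qquad\mathbf W_{ii}=I-\sum_{j\ne i}w_{ij}M_{ij}.$$
Since $w_{ii}\ge\alpha$, it is an $(\varepsilon/\alpha)$-layer.

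In a nominal product, the support of a column never shrinks as time advances. It grows in every window of $B$ steps until it is full. So a nominal product over $\nu$ steps has all entries at least $\alpha^\nu$, and it multiplies diameters by at most $1-\alpha^\nu$. Over $\tau$ steps the factor is at most $e^{-2}<\frac14$.

We have $\tau\le3\nu\alpha^{-\nu}$, $N\le\nu+1$ and $\nu\ge2$. Therefore
$$\ln(150N\tau)\le\ln\big(450\nu(\nu+1)\big)+\nu\ln(1/\alpha)\le7\nu\ln(1/\alpha).$$
Condition (5) thus implies $\varepsilon/\alpha\le\varepsilon_0(N,\tau)/500$.

Both the nominal and the perturbed products fix vectors with equal components. Subtract $x_1(k\tau)$ from every component of $x(k\tau)$ and apply Theorem 1. With $D_k=\operatorname{diam}x(k\tau)$, this gives
$$D_{k+1}\le\Big(\frac14+\frac{102}{500}\Big)D_k\le\frac12D_k.$$
It also gives $\|x_i(t)-x_1(k\tau)\|\le50D_k$ for $k\tau\le t\le(k+1)\tau$. Hence $x_1(k\tau)$ converges to some $x_\infty$, with $\|x_1(k\tau)-x_\infty\|\le100D_k$. Adding the last two bounds proves the claim. ∎

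### A.4 Communication Patterns as Register Programs

Let $N\ge3$. Consider the update in (3) with arbitrary constant gains $M_i$, and suppose that $Q_i=I-M_i/2$ satisfies $\|Q_i\|\le\eta<1$ for all $i$. Say that *$i$ listens to $j$* in a step if $\mathcal N_i=\{i,j\}$ and every other agent hears only itself. The effect is
$$x_i\leftarrow x_j+Q_i(x_i-x_j).$$

Fix $L\ge1$ and put $G_c=Q_c^L$ for $c=1,2$. We use two ideal *operations*:
$$\operatorname{copy}(i,j):\ x_i\leftarrow x_j,\qquad\qquad\operatorname{pull}(c,j):\ x_c\leftarrow x_j+G_c(x_c-x_j).$$
A pull is exactly $L$ listening steps. A copy is approximated by $K$ listening steps, with error at most $2\eta^K$ in operator norm.

Agents $2,\dots,N$ are the *registers*, and agent 1 is scratch space. A *program* is a finite sequence of *instructions* on registers, each of the form
$$x_k\leftarrow x_i\qquad\text{or}\qquad x_k\leftarrow x_j+G_c(x_i-x_j).$$
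The first is a single copy. For $c=1$, the second is carried out by $\operatorname{copy}(1,i)$, $\operatorname{pull}(1,j)$, $\operatorname{copy}(k,1)$. For $c=2$, first apply $\operatorname{copy}(1,2)$, then these three operations with agents 1 and 2 interchanged, and finally $\operatorname{copy}(2,1)$. Each instruction thus takes at most five operations.

Call a matrix $R$ *$r$-realizable* if the following holds for any $r$ registers, two of which are designated $p$ and $q$. Some program using only these registers replaces $x_p$ by $x_q+R(x_p-x_q)$ and leaves $x_q$ unchanged, whatever the initial contents.

**Lemma 3.** *The matrices $G_c$ and $I-G_c$ are $2$-realizable. Products of $r$-realizable matrices are $r$-realizable. If $R$ is $r$-realizable and $r+1\le N-1$, then $R$ and $I-R$ are $(r+1)$-realizable.*

*Proof.* For the first claim, use $x_p\leftarrow x_q+G_c(x_p-x_q)$ and $x_p\leftarrow x_p+G_c(x_q-x_p)$. For the second, concatenate programs. An extra register may always be left unused.

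To realize $I-R$, take a register $s\notin\{p,q\}$ and set $x_s\leftarrow x_q$. Run the program for $R$ on the $r$ registers other than $q$, with designated pair $(s,p)$. Then
$$x_s=x_p+R(x_q-x_p)=x_q+(I-R)(x_p-x_q).$$
Finish with $x_p\leftarrow x_s$. ∎

A *tour* performs $\operatorname{copy}(1,j)$ and then $\operatorname{copy}(j,1)$, for $j=2,\dots,N$. It changes no register, and its edges form a strongly connected graph. For an $(N-1)$-realizable matrix $T$, define an *ideal period* as follows.

1. Apply $\operatorname{copy}(3,1)$.
2. Run the program for $T$ with $(p,q)=(3,2)$, inserting a tour after every instruction.
3. Apply $\operatorname{copy}(1,3)$, and then $\operatorname{copy}(j,2)$ for $j=3,\dots,N$.

Its effect is
$$\mathbf Gx=\big(x_2+T(x_1-x_2),\,x_2,\dots,x_2\big). \tag{9}$$
Let $n_{\rm op}$ be its number of operations. Let $\Omega\ge1$ bound the norm of every product of consecutive operations within it. The *$K$-pattern* repeats this period forever, with each copy replaced by $K$ listening steps.

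**Lemma 4.** *Let $T$ be symmetric and $(N-1)$-realizable, with a unit eigenvector $v$ whose eigenvalue is at least $1+\delta$, where $0<\delta\le1$. Let $x^\circ$ satisfy $x_1^\circ-x_2^\circ=v$. There is $c_0=c_0(N,n)>0$ with the following property. If $K\ge L$ and*
$$\eta^K\le\frac{c_0\,\delta^2}{\Omega^2\,n_{\rm op}\,\|x^\circ\|}, \tag{10}$$
*then the $K$-pattern is $6NK$-connected, and $\operatorname{diam}x(t)$ grows exponentially for all $x(0)$ outside a linear subspace that does not contain $x^\circ$.*

*Proof.* The ends of consecutive tours are at most $5+N+2(N-1)\le4N$ operations apart. A tour has fewer than $2N$ operations, and each operation takes at most $K$ steps. So every window of $6NK$ steps contains a whole tour.

Let $\mathbf G'$ be the actual period map. Note that $\|x^\circ\|\ge\frac12$. For small $c_0$, expanding in the copy errors gives
$$\|\mathbf G'-\mathbf G\|\le\Omega\big((1+2\Omega\eta^K)^{n_{\rm op}}-1\big)\le4\Omega^2n_{\rm op}\eta^K.$$

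Use the Euclidean norm in the coordinates $(x_1-x_2,\,x_2,\,x_3-x_2,\dots,x_N-x_2)$. It is equivalent to the original norm, with constants depending only on $N$. By (9), $\mathbf G$ becomes the symmetric matrix $\operatorname{diag}(T,I,0,\dots,0)$.

The interval $(1,1+\delta)$ contains the moduli of at most $n-1$ eigenvalues. So some circle $|z|=\rho$, with $1<\rho<1+\delta$, lies at distance at least $g=\delta/(2n)$ from the spectrum of $\mathbf G$. Let $\zeta$ be the norm of $\mathbf G'-\mathbf G$ in the new coordinates. For small $c_0$ we have $\zeta\le g/2$, and the two resolvents then differ by at most $2\zeta/g^2$ on the circle.

Let $\Pi$ and $\Pi'$ be the spectral projectors of $\mathbf G$ and $\mathbf G'$ for the exterior of the circle. Contour integration gives $\|\Pi'-\Pi\|\le4\zeta/g^2$. Since $\Pi x^\circ=(v,0,\dots,0)$ has norm $1$, condition (10) with small $c_0$ ensures that $\Pi'x^\circ\ne0$.

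If $\Pi'x(0)\ne0$, then $\|\Pi'(\mathbf G')^kx(0)\|\ge c\rho^k$ for some $c>0$. Vectors with equal components are fixed by $\mathbf G'$ and hence annihilated by $\Pi'$. Thus $\|\Pi'x\|\le C\operatorname{diam}x$, and the diameter grows exponentially at the ends of periods. It can increase only by a bounded factor within one period, so it grows exponentially at all times. ∎

The next lemma is a special case of a known fact about powers of matrices with positive real part [17]. We include its short proof.

**Lemma 5.** *If $X,Y$ are symmetric positive definite and $XY\ne YX$, then $u^T(XY)^ku<0$ for some $k\ge1$ and some unit vector $u$.*

*Proof.* The matrix $Z=XY$ is similar to $X^{1/2}YX^{1/2}$, so it is diagonalizable with positive eigenvalues. Suppose that the quadratic form of every $Z^k$ is nonnegative. Take unit eigenvectors $u_1,u_2$ with eigenvalues $\beta_1>\beta_2$. Nonnegativity on their span gives
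$$(u_1^Tu_2)^2(\beta_1^k+\beta_2^k)^2\le4\beta_1^k\beta_2^k.$$
Letting $k\to\infty$ yields $u_1^Tu_2=0$. So the eigenspaces are orthogonal and $Z$ is symmetric. This means $XY=YX$, a contradiction. ∎

### A.5 Proof of Theorem 3

**Part (a).** In a common orthonormal eigenbasis, (3) splits into $n$ scalar averaging iterations. Their nonzero weights, including the diagonal ones, are at least $\lambda^2/(N(\lambda^2+h_{\max}))$. Apply Theorem 2(a) with $\varepsilon=0$.

**Part (b).** Number the agents so that $H_1H_2\ne H_2H_1$. An eigenvalue $h$ of $H_i$ corresponds to the eigenvalue
$$\frac12\Big(1+\frac h{\lambda^2+h}\Big)\in\Big[\frac12,1\Big) \tag{11}$$
of $Q_i$. This correspondence is injective, so $Q_1$ and $Q_2$ do not commute.

Take $L=1$. By Lemma 5, there are $k$ and a unit vector $u$ such that $R=(Q_1Q_2)^k$ satisfies $u^TRu<0$. Both $R$ and $R^T=(Q_2Q_1)^k$ are $2$-realizable. By Lemma 3,
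$$T=(I-R^T)(I-R) \tag{12}$$
is $3$-realizable, and $3\le N-1$. It is symmetric, and
$$u^TTu\ge1-2u^TRu>1. \tag{13}$$

Let $v$ be a unit eigenvector for the largest eigenvalue of $T$. On $\ker A_1\cap\ker A_2$, the matrix $T$ acts as a scalar in $(0,1)$. Hence $v$ is orthogonal to this space, that is, $v\in\operatorname{Row}(A_1)+\operatorname{Row}(A_2)$. Write $v=v_1-v_2$ with $v_c\in\operatorname{Row}(A_c)$ and $\|v_c\|\le C_A$, where $C_A$ depends only on $A_1,A_2$.

By (2), $x^\circ=(v_1,v_2,0,\dots,0)$ is the initial state for some $b$. Apply Lemma 4 with $K$ large. Since $x(0)$ is linear in $b$, the exceptional right-hand sides lie in a proper subspace.

**Part (c).** The lower bound follows from Theorem 2(a) with $\alpha=1/N$ and $\varepsilon=h_{\max}/\lambda^2$.

For the upper bound, let $\lambda\to\infty$ with the data fixed, and put
$$L=\lceil\lambda^{2/(N-2)}\rceil,\qquad\mu=\lceil L2^L\ln2\rceil.$$
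For $c=1,2$, define the symmetric matrices
$$Z_{c,1}=G_c,\qquad Z_{c,r+1}=(I-Z_{c,r})^\mu.$$
By Lemma 3, $Z_{c,r}$ is $r$-realizable for $2\le r\le N-2$.

Fix an eigenvalue $h$ of $H_c$. The corresponding eigenvalue of $Z_{c,r}$ lies in $(0,1)$. Write it as $2^{-L}e^{\varphi_r}$. Since $\lambda^2\sim L^{N-2}$, (11) gives
$$\varphi_1=L\ln\Big(1+\frac h{\lambda^2+h}\Big)=(h+o(1))\,L^{1-(N-2)}.$$
Whenever $\varphi_r$ is bounded,
$$\varphi_{r+1}=L\ln2+\mu\ln\big(1-2^{-L}e^{\varphi_r}\big)=-L\ln2\,(e^{\varphi_r}-1)+O(L2^{-L}).$$
By induction,
$$\varphi_r=\big((-\ln2)^{r-1}h+o(1)\big)L^{r-(N-2)},\qquad1\le r\le N-2.$$
Each inductive step is valid because $\varphi_r\to0$ for $r\le N-3$. With $\gamma=(-\ln2)^{N-3}\ne0$, we obtain
$$2^LZ_{c,N-2}\longrightarrow e^{\gamma H_c}.$$

The two limits are positive definite and do not commute. Choose $k$ and $u$ for them by Lemma 5. These choices are independent of $\lambda$. Put
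$$R=(Z_{1,N-2}Z_{2,N-2})^k.$$
For some $\beta>0$ and all large $\lambda$, we have $u^TRu\le-\beta2^{-2kL}$. Both $R$ and $R^T$ are $(N-2)$-realizable, so the matrix $T$ in (12) is $(N-1)$-realizable. It remains to bound the quantities in (10).

- By (13), we may take $\delta=\beta2^{-2kL}$.
- As in part (b), $T$ is a scalar in $(0,1)$ on $\ker A_1\cap\ker A_2$. We can therefore choose $x^\circ$ of the form (2) with $\|x^\circ\|\le C_A$.
- Each level of the recursion multiplies the number of instructions by at most $3\mu$. Hence $n_{\rm op}=2^{O(L)}$.
- Consider a run of copies and pulls that uses only one matrix $G_c$. In an orthonormal eigenbasis of $H_c$, it acts on each coordinate by a stochastic matrix, so its norm is at most $\sqrt n$. The period consists of at most $4k$ such runs. Hence we may take $\Omega=n^{2k}$.
- By (11), we may take $\eta=\frac34$ once $\lambda^2\ge h_{\max}$.

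Thus (10) holds for some $K\ge L$ with $K=O(L)$. Lemma 4 gives a divergent pattern with $B=6NK=O(\lambda^{2/(N-2)})$. ∎

### A.6 Proof of Theorem 2(b)

The patterns above have only the nonzero weights $\frac12$ and $1$.

For $N\ge4$, fix noncommuting data in $\mathbb R^2$ and apply Theorem 3(c) with $\lambda^2=(B/C)^{N-2}$. The gains satisfy $\|M_i-I\|\le h_{\max}(C/B)^{N-2}$.

For $N=3$, let $U$ be the rotation of $\mathbb R^2$ through $\pi/L$, and put $M_i=2I-U$. Then $\|M_i-I\|\le\pi/L$, $Q_i=U/2$ and $G_1=-2^{-L}I$. The matrix $T=I-G_1=(1+2^{-L})I$ is realized by a single instruction, so $n_{\rm op}$ and $\Omega$ are bounded. Lemma 4 gives divergence with a window of length $O(L)$. Take $L$ proportional to $B$. ∎

### A.7 Proof of Corollary 1

Write $z_i=(x_i,y_i)$ and $\mathcal S_i=\{A_ix+\lambda y=b_i\}$. By independence, $\mathbb E\,z(t)$ follows (1) with each random projection replaced by its expectation $\Psi_i$.

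The affine map $\Psi_i$ fixes $\mathcal S_i$ pointwise. Its linear part is an average of orthogonal projectors. Since every row can be selected, the fixed space of this linear part is exactly the direction space of $\mathcal S_i$. Hence $\Psi_i^D$ tends to the projection onto $\mathcal S_i$ as $D\to\infty$.

Take the pattern of Theorem 3(b). Insert $D$ silent steps before each step of its period and at the end of the period. The new pattern is periodic and $B$-connected for some $B$. Its period map for the means is linear in $(z,b)$. As $D\to\infty$, this map converges to the full-block period map preceded by a silent step.

For some $b^\circ$, the orbit of $(0,b^\circ)$ under the limit map grows exponentially. So there is a circle of radius greater than $1$, free of eigenvalues, whose exterior spectral projector does not annihilate $(0,b^\circ)$. By continuity, this remains true for large $D$. For such $D$, the mean $\mathbb E\,z$ grows exponentially along the periods, for all $b$ outside a proper subspace.

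Finally, the linear part of $\Psi_i$ has no nonzero fixed vector of the form $(0,y)$. Its diagonal block acting on $y$ therefore has norm below $1$, and
$$\|\mathbb E\,y(t)\|\le C\Big(\|b\|+\max_{s\le t}\|\mathbb E\,x(s)\|\Big).$$
Thus $\max_{s\le t}\|\mathbb E\,x(s)\|$ grows exponentially, which proves the corollary. ∎
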